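# Natural Evolution Strategies Minimize Every Convex Quadratic in Õ(d²) Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural evolution strategies and the rank-μ CMA-ES adapt a full Gaussian covariance using only rankings of sampled points. Experiments have long suggested that they solve a $d$-dimensional convex quadratic in roughly $d^2$ evaluations, however ill-conditioned it is. We prove this for suitable learning rates. For convex rank weights, which include best-of-$K$ selection and the default logarithmic weights, the Mahalanobis distance to the optimum never increases along the natural-gradient flow. The flow therefore converges from every starting point at a rate independent of the Hessian, and its covariance becomes proportional to the inverse Hessian. With a fixed population size and an initial distribution that covers the optimum, $O(d^2\log^2(d/\varepsilon))$ evaluations reduce the loss by a factor $\varepsilon$. The bound has no dependence on the condition number. A faster mean update gives $\tilde O(d^2)$ evaluations for every monotone weighting.

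## 1 Introduction

CMA-ES (Hansen and Ostermeier, 2001; Hansen et al., 2003) and the exponential natural evolution strategy xNES (Wierstra et al., 2014) are standard tools for policy search and black-box tuning. Each generation samples from a Gaussian, ranks the samples, and moves the mean and covariance toward the better ones. This update is a stochastic natural-gradient step, and its continuous-time limit is the information-geometric optimization (IGO) flow (Ollivier et al., 2017).

The main reason to learn a covariance is ill-conditioning. On quadratics, the covariance is observed to approach a multiple of the inverse Hessian. This takes about $d^2$ evaluations, or about $d$ generations with a population of order $d$ (Hansen et al., 2003). Theory has not explained this behavior. Convergence proofs for the flow assume an isotropic covariance (Akimoto et al., 2012; Glasmachers, 2012), or replace ranks by volumes of sublevel sets (Akimoto, 2012). Markov chain arguments give asymptotic statements without an explicit dependence on the dimension (Gissler, 2024). We know of no earlier proof that the full-covariance flow converges globally on quadratics, or that these algorithms need only $\tilde O(d^2)$ evaluations. Appendix A discusses earlier work in more detail.

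**Contribution.** We prove both statements. The difficulty is to rule out a collapse of the covariance in a direction along which the mean still has far to travel.

- We derive an exact formula for the expected update. With convex weights, it shows that the Mahalanobis distance to the optimum is monotone.
- We deduce that the flow converges globally and learns the inverse Hessian, and we identify its asymptotic rate.
- We prove an $\tilde O(d^2)$ bound for finite populations. It covers a single learning rate with convex weights, a faster mean update with arbitrary weights, and the usual full mean step with a population of size $\tilde O(d)$.
- For convex weights, we show that the same budget, with $\varepsilon$ at most the inverse condition number, produces a preconditioner with bounded average condition number.

### 1.1 Preliminaries

Let $f(x)=\frac12(x-x^*)^\top H(x-x^*)$ on $\mathbb R^d$, where $H\succeq0$ and $H\ne0$. Only ranks are used, so the algorithm behaves identically on any strictly increasing function of $f$. Ties have probability zero.

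Fix $K\ge2$ and weights $w_1\ge\dots\ge w_K\ge0$ that sum to one and are not all equal.

> **Algorithm 1** (rank-μ CMA-ES or xNES, with learning rates $\alpha,\beta$)
>
> Start from $m_0\in\mathbb R^d$ and $\Sigma_0\succ0$. For $t=0,1,\dots$:
>
> 1. Write $\Sigma_t=AA^\top$ and draw $z_1,\dots,z_K$ independently from $\mathcal N(0,I)$.
> 2. Order them so that $f(m_t+Az_{(1)})\le\dots\le f(m_t+Az_{(K)})$.
> 3. Set $\hat b=\sum_i\tilde w_iz_{(i)}$ and $\hat G=\sum_i\tilde w_i(z_{(i)}z_{(i)}^\top-I)$.
> 4. Set $m_{t+1}=m_t+\alpha A\hat b$ and $\Sigma_{t+1}=ASA^\top$.
>
> Rank-μ CMA-ES uses $\tilde w_i=w_i$ and $S=I+\beta\hat G$. xNES uses $\tilde w_i=w_i-1/K$ and $S=\exp(\beta\hat G)$.

The weights are **convex** if $w_i-w_{i+1}$ is non-increasing in $i$. Examples are best-of-$K$ selection $(1,0,\dots,0)$ and the default weights $w_i\propto(\log k_0-\log i)_+$ with $k_0\approx K/2$. Truncation weights are in general not convex.

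Define
$$\omega(q)=K\sum_{i=1}^K w_i\binom{K-1}{i-1}q^{i-1}(1-q)^{K-i},\qquad q\in[0,1].$$
This Bernstein polynomial is nonnegative, non-increasing and has integral one. It is convex when the weights are convex. Put
$$B=\omega(0)=Kw_1,\qquad s=\int_0^1(1-2q)\,\omega(q)\,dq>0,\qquad \gamma=\frac{s^3}{8B^2}.$$
For the default weights, $\gamma=\Omega(1/\log^2 2K)$. For truncation at a fixed fraction, $\gamma=\Omega(1)$. Throughout, $c$ and $C$ are positive constants such that $1/c$ and $C$ are bounded by fixed powers of $1/\gamma$.

**Whitened coordinates.** The law of the update does not depend on the choice of $A$. We choose it so that $M=A^\top HA=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. The $\lambda_i$ are the eigenvalues of $H\Sigma$. With $u=A^{-1}(m-x^*)$ and $z\sim\mathcal N(0,I)$, the loss of a sample is
$$X=\tfrac12\sum_i\lambda_i(u_i+z_i)^2 .$$
We write
$$L=\mathbb EX=\tfrac12(u^\top Mu+\operatorname{tr}M),\qquad \sigma^2=\operatorname{Var}X=\|Mu\|^2+\tfrac12\|M\|_F^2,\qquad V=2d+\|u\|^2 .$$
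Here $\|u\|$ is the Mahalanobis distance to the optimum, and $f(m)\le L$.

Let $F$ be the distribution function of $X$, and let $W=\omega\circ F$. Given one sample, the number of better samples is binomial. Hence
$$b:=\mathbb E\hat b=\mathbb E[W(X)z],\qquad G:=\mathbb E\hat G=\mathbb E[W(X)(zz^\top-I)].$$
The Gaussian **IGO flow** is
$$\dot m=Ab,\qquad \dot\Sigma=AGA^\top. \tag{1}$$

## 2 Properties of Rank-based Updates

In this section, $\omega$ may be any continuous, nonnegative, non-increasing, nonconstant function with integral one.

### 2.1 A Formula for the Expected Update

Let $\psi(\xi)=\mathbb E\,W(X+\xi)$ for $\xi\ge0$. This is the mean weight of a sample whose loss is handicapped by $\xi$. For independent standard exponential variables $\tau,\tau'$, define
$$\delta(\lambda)=\psi(0)-\mathbb E\psi(\lambda\tau),\qquad \delta_i=\delta(\lambda_i),$$
$$n_{ij}=\mathbb E\big[\psi(\lambda_i\tau+\lambda_j\tau')-\psi(\lambda_i\tau)-\psi(\lambda_j\tau')+\psi(0)\big].$$

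**Lemma 1.** *We have*
$$b_i=-\delta_iu_i,\qquad G_{ij}=-\delta_i\mathbf 1\{i=j\}+n_{ij}u_iu_j .$$
*Moreover, $0\le\delta_i\le1$ and $n_{ii}\le\delta_i$.*

Write $\Delta=\sum_i\delta_iu_i^2$ and $N=\sum_{i,j}n_{ij}u_i^2u_j^2$. Then
$$u^\top b=-\Delta,\qquad \|b\|^2\le\Delta,\qquad u^\top Gu=-\Delta+N. \tag{2}$$

### 2.2 Distance and Descent Properties

Along the flow, $\frac{d}{dt}\|u\|^2=2u^\top b-u^\top Gu=-\Delta-N$. It remains to determine the sign of $N$. The function $W$ is typically not convex, even when $\omega$ is. Averaging it over the law of $X$ restores convexity.

**Lemma 2.** *If $\omega$ is convex, then $\psi$ is convex on $[0,\infty)$. In particular, all $n_{ij}\ge0$, so $N\ge0$.*

The next lemma turns a bound on the distance into a rate of descent. It holds for all weights.

**Lemma 3.** *The quantity $\Gamma=-u^\top Mb-\frac12\operatorname{tr}(MG)$ satisfies*
$$\Gamma=-\operatorname{Cov}(W(X),X)\ \ge\ \gamma\sigma,\qquad\text{and}\qquad \sigma\ge 2L/\sqrt V .$$

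### 2.3 Convergence of the Flow

**Theorem 1.** *Let $\omega$ be convex. From every $(m_0,\Sigma_0)$, solutions of (1) exist for all $t\ge0$, and every solution has the following properties.*

*i) The distance $\|u_t\|$ is non-increasing, and*
$$L_t\le L_0\exp\Big(-\frac{2\gamma t}{\sqrt{2d+\|u_0\|^2}}\Big).$$

*ii) If $H\succ0$ and $\kappa_t=\lambda_{\max}(H\Sigma_t)/\lambda_{\min}(H\Sigma_t)$, then $\log\kappa_t+\|u_t\|^2$ is non-increasing and tends to zero.*

*iii) If $H\succ0$, then $t^{-1}\log L_t\to-\rho_d$, where*
$$\rho_d=-\tfrac1d\operatorname{Cov}\big(\omega(F_d(\chi^2_d)),\chi_d^2\big)\in\Big[\gamma\sqrt{2/d},\ B/\sqrt{2d}\Big]$$
*and $F_d$ is the distribution function of $\chi_d^2$.*

Three consequences follow.

- **The optimum is never lost.** A confidence ellipsoid of the search distribution that contains $x^*$ at time zero contains it forever. The ellipsoid method enforces this invariant by design. Here it follows from ranking alone.
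- **The inverse Hessian is learned.** Since $\kappa_t\to1$, the normalized covariance converges to a multiple of $H^{-1}$.
- **The dimension dependence is sharp.** By iii), the order $d^{-1/2}$ of the rate in i) cannot be improved.

## 3 Finite Populations

We now return to Algorithm 1. Its sampling noise is measured by
$$\zeta=\frac{\log^2(2K)}{K},\qquad \nu=1+d\zeta .$$

**Theorem 2.** *There are constants $c_0,C_0$ with the following property. Let $R\ge\sqrt{2d+\|u_0\|^2}$, let $\varepsilon\in(0,1)$, and put $\Lambda=\log(eR/\varepsilon)$. Suppose that $0<\beta\le\alpha\le1$ and*
$$\alpha^2\zeta+\beta^2\nu\le\frac{c_0\beta}{R\Lambda}. \tag{3}$$
*Suppose also that either the weights are convex or $\alpha\ge C_0\beta R\sqrt\Lambda$. Let $T=\lceil100R\Lambda/(\gamma\beta)\rceil$. With probability at least $0.9$, both of the following hold.*

*i) $f(m_T)\le L_T\le\varepsilon L_0$.*

*ii) If the weights are convex, $H\succ0$ and $\varepsilon\le1/\kappa_0$, then*
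$$\operatorname{tr}(H\Sigma_T)\le CR^2\,\lambda_{\min}(H\Sigma_T).$$

The usual initialization takes $\Sigma_0=\sigma_0^2I$ with a minimizer in the box $m_0+[-\sigma_0,\sigma_0]^d$. Then $\|u_0\|^2\le d$, whatever $H$ is.

**Corollary 1.** *Suppose $\|u_0\|^2\le d$, and take $R^2=3d$. Theorem 2 applies to each of the following choices, with suitable constant factors.*

| Weights | Population | $\alpha$ | $\beta$ | Generations |
|---|---|---|---|---|
| convex | any | $\beta$ | $c/(\nu\sqrt d\,\Lambda)$ | $C\nu d\Lambda^2$ |
| arbitrary | any | $C\beta\sqrt{d\Lambda}$ | $c/(\nu\sqrt d\,\Lambda^2)$ | $C\nu d\Lambda^3$ |
| arbitrary | $\zeta\le c/(d\Lambda^2)$ | $1$ | $c/(\sqrt d\,\Lambda)$ | $Cd\Lambda^2$ |

- **Small populations.** For fixed $K$ and fixed convex weights, the first row uses $O(d^2\log^2(ed/\varepsilon))$ evaluations. This includes $K=2$, where a generation is a single comparison. The rate $\beta$ has order $d^{-3/2}$ up to logarithms, as does the empirically tuned covariance rate of xNES.
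- **Large populations.** For default or truncation weights, the third row applies with $K=\tilde O(d)$. It gives $\tilde O(d)$ generations and $\tilde O(d^2)$ evaluations, the scaling observed by Hansen et al. (2003).
- **Preconditioning.** The ratio of trace to smallest eigenvalue governs the speed of isotropic evolution strategies (Morinaga et al., 2021). Part ii) brings it within a constant factor of its minimum value $d$.

## 4 Conclusion

On a convex quadratic, convex rank weights keep the optimum within a fixed number of standard deviations of the mean. This invariant gives global convergence of the Gaussian IGO flow, recovery of the inverse Hessian, and an $\tilde O(d^2)$ evaluation bound free of the condition number.

Our results concern the updates without evolution paths or separate step-size control. The finite-population learning rates depend logarithmically on the target accuracy, and the bounds depend polynomially on $\|u_0\|$. We do not prove a lower bound against all comparison-based algorithms. Global convergence of the flow (1) with nonconvex weights remains open.

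# Appendix

## A Related Work

**Natural-gradient Flows.** Akimoto et al. (2012) and Glasmachers (2012) analyze the IGO flow restricted to isotropic Gaussians. The closest results to Theorem 1 are those of Akimoto (2012) and Beyer (2014). Akimoto proves convergence and inverse-Hessian learning when the weights are built from Lebesgue volumes of sublevel sets. On a quadratic, these weights are proportional to the loss itself. Beyer studies rank weights through a normal approximation of the loss distribution. Theorem 1 uses the actual rank weights and holds exactly in every dimension. Shir and Yehudayoff (2020) relate the covariance of the best sample to the Hessian for a fixed sampling distribution.

**Finite-population Evolution Strategies.** Morinaga et al. (2021) obtain a rate of order $\lambda_{\min}(H)/\operatorname{tr}H$ without covariance adaptation. Akimoto et al. (2022) allow adaptation but assume that the covariance has bounded condition number. Gissler et al. (2024) and Gissler (2024) study a normalized Markov chain for CMA-ES, which leads to asymptotic linear convergence on ellipsoidal objectives. Gissler (2026) treats local minima by coupling with quadratic models. This line of work includes step-size mechanisms that we omit. Theorem 2 instead gives an explicit cost for the whole run, including the adaptation phase.

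**Methods Using Function Values.** Stich et al. (2016), Ye and Zhang (2019), and Glasmachers and Krause (2020) estimate curvature from numerical function values. Controlling the Mahalanobis distance to the optimum is the classical idea behind the ellipsoid method. It is also central to the Gaussian bandit Newton methods of Lattimore and György (2023) and Fokkema et al. (2024). We follow the same plan, and our contribution is to establish this control for rank-based updates.

## B Technical Lemmas

The first two lemmas are standard estimates. Matrix norms without a subscript are operator norms.

**Lemma 4.** *If $y$ is a Gaussian vector with arbitrary mean and $\mathbb E\|y\|^2>0$, then $\mathbb P(\|y\|^2\le a\,\mathbb E\|y\|^2)\le\sqrt{ea}$ for all $a>0$.*

**Lemma 5.** *At every state, $\operatorname{Cov}(\hat b)\preceq C\zeta I$ and $\mathbb E\hat G^2\preceq C\nu I$. Also, $\mathbb P(\|\hat G\|>C\nu x)\le e^{-x}$ for $x\ge1$.*

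The next lemma replaces Lemma 2 when the weights are not convex.

**Lemma 6.** *For all weights and all $r\ge0$, we have $-N\le r\|u\|\Delta+B\|u\|^3e^{-r^2/2}$.*

The last lemma limits how fast small eigenvalues can shrink.

**Lemma 7.** *For all $\lambda\ge0$, we have $\delta(\lambda)\le\dfrac{\gamma\sigma}{2L}+\dfrac{C\lambda\sqrt V}{L}$.*

## C Proofs

### C.1 Proofs Related to Section 2

#### C.1.1 Proof of Lemma 1

Keep the function $W$ fixed. For $v\in\mathbb R^d$, let $X_v=\frac12\sum_i\lambda_i(v_i+z_i)^2$ and $J(v)=\mathbb EW(X_v)$. Differentiating the Gaussian density gives $b=\nabla J(u)$ and $G=\nabla^2J(u)$.

We use the classical Poisson representation of the noncentral chi-square law. For $t\ge0$,
$$\mathbb Ee^{-tX_v}=\prod_i(1+t\lambda_i)^{-1/2}\exp\Big(\frac{v_i^2}{2}\Big(\frac1{1+t\lambda_i}-1\Big)\Big).$$
Thus $X_v$ is distributed as $\frac12\sum_i\lambda_iz_i^2$ plus, for each $i$, a sum of $k_i$ copies of $\lambda_i\tau$. Here $k_i$ is Poisson with mean $v_i^2/2$, and all these variables are independent. Consequently,
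$$J(v)=P(v_1^2/2,\dots,v_d^2/2),$$
where $P$ is the expectation of a bounded function $g(k)$, viewed as a function of the Poisson means.

The series defining $P$ is entire, and termwise differentiation gives $\partial_iP=\mathbb E[g(k+e_i)-g(k)]$. Increasing $k_i$ by one adds an independent copy of $\lambda_i\tau$ to the loss. At $v=u$, therefore, $\partial_iP=-\delta_i$ and $\partial_i\partial_jP=n_{ij}$. The chain rule gives the formulas for $b$ and $G$.

Finally, $\psi$ is nonnegative and non-increasing, with $\psi(0)=\int_0^1\omega=1$. Hence $0\le\delta_i\le1$, and
$$n_{ii}=\delta_i-\mathbb E[\psi(\lambda_i\tau)-\psi(\lambda_i\tau+\lambda_i\tau')]\le\delta_i. \qquad\blacksquare$$

#### C.1.2 Proof of Lemma 2

A continuous, convex, non-increasing $\omega$ can be written as
$$\omega(q)=\omega(1)+\int_{(0,1]}(a-q)_+\,\mu(da)$$
with a nonnegative measure $\mu$. It suffices to prove that $\xi\mapsto\mathbb E(a-F(X+\xi))_+$ is convex on $[0,\infty)$ for each $a$.

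Choose $t_a$ with $F(t_a)=a$, taking $t_1=\infty$. Let $X'$ be an independent copy of $X$, generated by $z'$. Then $(a-F(t))_+=\mathbb P(t<X'\le t_a)$. For $\xi\ge0$ this gives
$$\mathbb E(a-F(X+\xi))_+=\mathbb P\big(X'-X>\xi,\ \max(X,X')\le t_a\big). \tag{4}$$

The vectors $z_\pm=(z'\pm z)/\sqrt2$ are independent standard Gaussians, and
$$X'-X=y^\top z_-,\qquad y=M(\sqrt2\,u+z_+). \tag{5}$$
Condition on $z_+$. Almost surely $y\ne0$. Both $X$ and $X'$ are convex functions of $z_-$, and replacing $z_-$ by $-z_-$ exchanges them. Thus the event $\{\max(X,X')\le t_a\}$ restricts $z_-$ to a symmetric convex set.

The Gaussian density restricted to this set is even and log-concave. Marginals of log-concave functions are log-concave (Prékopa, 1973). On this event, $y^\top z_-$ therefore has an even log-concave sub-probability density, which is non-increasing on $[0,\infty)$. Its upper tail is thus convex on $[0,\infty)$. Averaging over $z_+$ shows that (4) is convex.

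For a convex $\psi$ and $\xi,\xi'\ge0$, we have $\psi(\xi+\xi')-\psi(\xi)-\psi(\xi')+\psi(0)\ge0$. Hence $n_{ij}\ge0$. ∎

#### C.1.3 Proof of Lemma 3

We have $X-L=(Mu)^\top z+\frac12\operatorname{tr}(M(zz^\top-I))$. Multiplying by $W(X)$ and taking expectations gives $\Gamma=-\operatorname{Cov}(W(X),X)$. Since $W$ is non-increasing,
$$\Gamma=\tfrac12\mathbb E\big[|W(X)-W(X')|\,|X-X'|\big].$$
The variable $F(X)$ is uniform, so $\mathbb E|W(X)-W(X')|=2s$. Also, $|W(X)-W(X')|\le B$.

By (5), $X'-X$ equals $\|y\|$ times a standard normal variable, and $\mathbb E\|y\|^2=2\sigma^2$. Lemma 4 and a union bound give
$$\mathbb P(|X-X'|\le a^2\sigma)\le a\sqrt{e/2}+a\sqrt{2/\pi}\le2a .$$
Taking $a=s/(2B)$, we obtain $\Gamma\ge\frac12a^2\sigma(2s-2Ba)=\gamma\sigma$.

Finally, Cauchy–Schwarz gives $2L\le\|u\|\,\|Mu\|+\sqrt d\,\|M\|_F\le\sqrt V\,\sigma$. ∎

#### C.1.4 Proof of Theorem 1

The law of $X$ has no atoms, so $F$ is jointly continuous in its argument and the state. By dominated convergence, the vector field in (1) is continuous, and local solutions exist. Since $\|b\|,\|G\|\le B$, we have $e^{-Bt}\Sigma_0\preceq\Sigma_t\preceq e^{Bt}\Sigma_0$, and $m_t$ is bounded on bounded intervals. Every solution therefore extends to all $t\ge0$.

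**Part i).** Differentiate $\|u\|^2=(m-x^*)^\top\Sigma^{-1}(m-x^*)$. By (2) and Lemma 2,
$$\tfrac{d}{dt}\|u\|^2=-\Delta-N\le-\Delta\le0. \tag{6}$$
Lemma 3 then gives $\dot L=-\Gamma\le-2\gamma L/\sqrt{V_0}$.

**Part ii).** We can write $H^{1/2}A=OM^{1/2}$ with $O$ orthogonal. The matrix $H^{1/2}\Sigma H^{1/2}$ then has derivative $OM^{1/2}GM^{1/2}O^\top$. Its extreme eigenvalues are locally Lipschitz. Where differentiable, each has logarithmic derivative $G_{ii}$ for a corresponding index $i$.

Lemmas 1 and 2 give $-\delta_i\le G_{ii}\le-\delta_i+\Delta$. Together with (6), this yields, for almost every $t$,
$$\tfrac d{dt}\big(\log\kappa+\|u\|^2\big)\le-\big(\delta(\lambda_{\max})-\delta(\lambda_{\min})\big)\le0. \tag{7}$$
Hence $(\lambda/\lambda_{\max},u)$ stays in a compact subset of $(0,1]^d\times\mathbb R^d$. The quantities $\delta_i$ and $\Gamma/L$ are continuous functions of this pair.

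The function $\psi$ is continuous and non-increasing. It is nonconstant because $\psi(\infty)=\omega(1)<1$. Thus $\delta(\cdot)$ is strictly increasing, with $\delta(0)=0$. By compactness, $\delta(\lambda_{\min})$ is bounded away from zero along the trajectory, so (6) gives $\|u_t\|\to0$.

By (7), $\log\kappa_t$ now has a limit. If this limit were positive, compactness would eventually bound $\delta(\lambda_{\max})-\delta(\lambda_{\min})$ away from zero. Then (7) would drive a nonnegative quantity to $-\infty$. Hence $\kappa_t\to1$.

**Part iii).** By continuity, $\Gamma/L$ tends to its value at $M=I$ and $u=0$, which is $\rho_d$. The lower bound on $\rho_d$ is Lemma 3. The upper bound follows from Cauchy–Schwarz and $\operatorname{Var}W(X)\le B^2/4$. ∎

### C.2 Proofs Related to Section 3

#### C.2.1 Proof of Theorem 2

Put $\eta=c_0\beta/(R\Lambda)$ and $p=\lceil\log2d\rceil$. Then $p\le2\min(R,\Lambda)$ and $d^{1/p}\le e$. Condition (3) implies $\beta\le c_0$. We choose $c_0\le1/2$ small at the end, and then choose $C_0$. The constants $C$ in the drift bounds do not depend on either choice.

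Call a step **regular** if $p\beta\|\hat G\|\le1/8$. Taylor's theorem, applied to $1+x$ and $e^x$, shows that on a regular step both algorithms satisfy
$$S\preceq I+\beta\hat G+\beta^2\hat G^2,\qquad (S^{-1}-I)^2\preceq4\beta^2\hat G^2\preceq\tfrac1{16}I,$$
$$S^{-k}\preceq I-k\beta\hat G+2k^2\beta^2\hat G^2\quad\text{for }k\in\{1,p\}. \tag{8}$$

In Steps 1–3, we condition on a state with $V\le100R^2$, and primes denote the next state. Each upper bound holds on regular steps and is nonnegative for every sample. We may therefore drop the indicator of regularity when taking its expectation.

**Step 1: the distance.** We have $\|u'\|^2=(u+\alpha\hat b)^\top S^{-1}(u+\alpha\hat b)$. Let $D=S^{-1}-I$. On a regular step,
$$2\alpha\hat b^\top Du\le\tfrac14\alpha^2\|\hat b\|^2+4\|Du\|^2,\qquad \alpha^2\hat b^\top D\hat b\le\tfrac14\alpha^2\|\hat b\|^2 .$$
Using (8) for the remaining terms gives
$$\|u'\|^2\le\|u+\alpha\hat b\|^2+\tfrac12\alpha^2\|\hat b\|^2-\beta u^\top\hat Gu+18\beta^2\|\hat Gu\|^2 .$$
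The first two terms sum to at least $\|u\|^2/3$, and the last two to at least $-\|u\|^2/72$. The right side is thus always nonnegative. By (2), (3) and Lemma 5,
$$\mathbb E[V'\mathbf 1_{\rm reg}]\le(1+C\eta)V-\big(2\alpha-\tfrac32\alpha^2-\beta\big)\Delta-\beta N .$$

Suppose the weights are convex, so that $N\ge0$. The coefficient $2\alpha-\frac32\alpha^2-\beta$ is concave in $\alpha$ and nonnegative at $\alpha=\beta$ and $\alpha=1$. Both of the last two terms can therefore be dropped.

Otherwise, apply Lemma 6 with $r^2=2\log(10BR^2\Lambda/c_0)$. Since $\|u\|\le10R$,
$$-\beta N\le10\beta Rr\Delta+\eta V .$$
Because $R\le e^\Lambda$, we can choose $C_0$ so that $C_0\sqrt\Lambda\ge22r$. Then $2\alpha-\frac32\alpha^2-\beta\ge\alpha/2-\beta\ge10\beta Rr$.

In both cases,
$$\mathbb E[V'\mathbf 1_{\rm reg}]\le(1+C\eta)V. \tag{9}$$

**Step 2: the loss.** On a regular step, $L'\le LY_1$, where
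$$LY_1=\tfrac12(u+\alpha\hat b)^\top M(u+\alpha\hat b)+\tfrac12\operatorname{tr}\big(M(I+\beta\hat G+\beta^2\hat G^2)\big)\ge0 .$$
Let $\Delta_M=-u^\top Mb=\sum_i\lambda_i\delta_iu_i^2$. By Lemma 1, $0\le b^\top Mb\le\Delta_M\le2L$. Lemma 5 and $\operatorname{tr}M\le2L$ give
$$L\,\mathbb EY_1\le L-(\alpha-\tfrac12\alpha^2)\Delta_M+\tfrac12\beta\operatorname{tr}(MG)+C\eta L .$$
Now $\alpha-\frac12\alpha^2\ge\beta-\frac12\beta^2$ and $\Gamma=\Delta_M-\frac12\operatorname{tr}(MG)$. Lemma 3 gives $\Gamma\ge\gamma\sigma$ and $\sigma/L\ge1/(5R)$. For small $c_0$, it follows that
$$\mathbb EY_1\le1-\frac{\beta\gamma\sigma}{L}+C\eta\le1-\frac{\beta\gamma}{10R}. \tag{10}$$

**Step 3: the smallest eigenvalue.** Assume in this step that the weights are convex and $H\succ0$. Put
$$\ell=(\operatorname{tr}M^{-p})^{1/p},\qquad \pi_i=\lambda_i^{-p}/\ell^p .$$
Then $1/\lambda_{\min}\le\ell\le e/\lambda_{\min}$. Hölder's inequality gives $\sum_i\pi_i\lambda_i\le e/\ell$.

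The next matrix $M'$ has the same spectrum as $M^{1/2}SM^{1/2}$. The Lieb–Thirring inequality (1976) states that $\operatorname{tr}\big((P^{1/2}QP^{1/2})^p\big)\le\operatorname{tr}(P^pQ^p)$ for $P,Q\succeq0$ and $p\ge1$. Hence $(\ell')^p\le\operatorname{tr}(M^{-p}S^{-p})$. By (8) and $x^{1/p}\le1+(x-1)/p$, a regular step satisfies $\ell'\le\ell Y_2$, where
$$Y_2=\sum_i\pi_i\big(I-\beta\hat G+2p\beta^2\hat G^2\big)_{ii}\ge0 .$$
Lemmas 1 and 2 give $-G_{ii}\le\delta_i$. By Lemmas 5 and 7,
$$\mathbb EY_2\le1+\frac{\beta\gamma\sigma}{2L}+\frac{C\beta\sqrt V}{\ell L}+Cp\eta .$$

Let $Z=\sqrt{\ell L}$. Since $L\ge\lambda_{\min}(d+\|u\|^2)/2$, we have $Z^2\ge V/4$. On a regular step, $Z'\le Z(Y_1+Y_2)/2$. Combine the last display with the first inequality in (10), and use $p\eta\le2c_0\beta/R$. For small $c_0$,
$$\mathbb E[Z'\mathbf 1_{\rm reg}]\le\Big(1-\frac{\beta\gamma}{40R}\Big)Z+C\beta. \tag{11}$$

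**Step 4: the whole run.** Let $\mathcal E_t$ be the event that, for every $j<t$, step $j$ is regular and $V_j\le100R^2$.

By (9), the process $(1+C\eta)^{-t}V_t\mathbf 1_{\mathcal E_t}$ is a nonnegative supermartingale. Since $\eta T\le Cc_0$, we may assume $(1+C\eta)^T\le2$. The maximal inequality for nonnegative supermartingales gives
$$\mathbb P\big(V_t\mathbf 1_{\mathcal E_t}>100R^2\text{ for some }t\le T\big)\le0.02 .$$

By Lemma 5, each step is irregular with conditional probability at most $e^{-x}$, where $x=1/(8C\nu p\beta)$. Condition (3) gives $x\ge(c/c_0)\max(R,\Lambda)$. As $\nu\le CR^2$ and $p\le2R$, we have
$$T\le CR\Lambda\,\nu p\,x\le Cx^6 .$$
Hence $Te^{-x}\le0.01$ for small $c_0$.

If all steps are regular and $\mathcal E_T$ fails, then $\mathcal E_j$ holds at the first $j$ with $V_j>100R^2$. Therefore $\mathbb P(\mathcal E_T)\ge0.97$.

Iterating (10) gives $\mathbb E[L_T\mathbf 1_{\mathcal E_T}]\le e^{-10\Lambda}L_0\le0.01\,\varepsilon L_0$. By Markov's inequality, the probability that $\mathcal E_T$ holds and i) fails is at most $0.01$.

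Under the assumptions of ii), $Z_0^2\le e\kappa_0R^2/2\le e^{2\Lambda}$. Iterating (11) gives
$$\mathbb E[Z_T\mathbf 1_{\mathcal E_T}]\le e^{-2\Lambda}Z_0+CR\le CR .$$
Since $\operatorname{tr}M/\lambda_{\min}\le2Z^2$, Markov's inequality with a larger constant shows that $\mathcal E_T$ holds and ii) fails with probability at most $0.05$. The failure probabilities sum to less than $0.1$. ∎

#### C.2.2 Proof of Corollary 1

We check the hypotheses of Theorem 2 in each row.

In the first row, $\alpha^2\zeta+\beta^2\nu\le2\beta^2\nu$. Thus $\beta=c_0/(2\nu R\Lambda)$ satisfies (3).

In the second row, take $\alpha=C_0\beta R\sqrt\Lambda$. Then $\alpha^2\zeta\le3C_0^2\beta^2\nu\Lambda$. For $\beta=c/(\nu R\Lambda^2)$ with small $c$, both (3) and $\alpha\le1$ hold.

In the third row, $\nu\le2$. Take $\beta=c/(R\Lambda)$ with $c\le\min(c_0/4,1/C_0)$. Then $C_0\beta R\sqrt\Lambda\le1=\alpha$, and (3) holds whenever $\zeta\le c_0c/(2R^2\Lambda^2)$.

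Substituting $\beta$ into $T$ gives the last column. ∎

### C.3 Proofs of the Technical Lemmas

#### C.3.1 Proof of Lemma 4

Rotate so that the coordinates of $y$ are independent, with means $\mu_i$ and variances $v_i$. Using $e^{-x}\le(1+2x)^{-1/2}$ for $x\ge0$,
$$\mathbb Ee^{-ty_i^2}=(1+2tv_i)^{-1/2}\exp\Big(-\frac{t\mu_i^2}{1+2tv_i}\Big)\le\big(1+2t(v_i+\mu_i^2)\big)^{-1/2}.$$
Taking the product gives $\mathbb Ee^{-t\|y\|^2}\le(1+2t\,\mathbb E\|y\|^2)^{-1/2}$. Apply Markov's inequality with $t=1/(2a\,\mathbb E\|y\|^2)$. ∎

#### C.3.2 Proof of Lemma 5

For a vector-valued function $g$, let $Q=\sum_i\tilde w_ig(z_{(i)})$. Let $Q'$ be its value after replacing $z_1$ by an independent copy $z_0$.

The ranks of the other samples move by at most one, all in the same direction. Their weights thus change by at most $\sum_i(w_i-w_{i+1})\le B/K$ in total. Since also $|\tilde w_i|\le B/K$,
$$\|Q-Q'\|\le\frac{3B}{K}\max_{0\le j\le K}\|g(z_j)\| .$$
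The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1), applied coordinatewise, gives
$$\mathbb E\|Q-\mathbb EQ\|^2\le\frac K2\,\mathbb E\|Q-Q'\|^2\le\frac{9B^2}{2K}\,\mathbb E\max_{0\le j\le K}\|g(z_j)\|^2 .$$

Fix a unit vector $v$. For $g(z)=v^\top z$, the expected maximum is $O(\log2K)$. For $g(z)=(zz^\top-I)v$, we have $\|g(z)\|\le1+\|z\|\,|v^\top z|$, and the expected maximum is $O((d+\log2K)\log2K)$. Together with $\|G\|\le B$, these prove the first two claims.

For the last claim, $\|\hat G\|\le B(1+\|\hat\Sigma\|)$, where $\hat\Sigma=\frac1K\sum_iz_iz_i^\top$. With probability at least $1-e^{-x}$,
$$\|\hat\Sigma\|^{1/2}\le1+\sqrt{d/K}+\sqrt{2x/K}$$
(Davidson and Szarek, 2001). Since $d/K\le\nu$, the claim follows. ∎

#### C.3.3 Proof of Lemma 6

Let $h(t)=\sum_iu_i^2\,\mathbb E[W(t)-W(t+\lambda_i\tau)]$. Then $0\le h\le B\|u\|^2$ and $\mathbb Eh(X)=\Delta$. In the notation of Section C.1.1,
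$$\mathbb Eh(X_v)=-\sum_iu_i^2\,\partial_iP(v_1^2/2,\dots,v_d^2/2).$$
Differentiating in $v$, in direction $u$ at $v=u$, gives $\mathbb E[h(X)\,u^\top z]=-N$.

The event $\{u^\top z\le r\|u\|\}$ contributes at most $r\|u\|\Delta$ to this expectation. Its complement contributes at most
$$B\|u\|^2\,\mathbb E\big[u^\top z\,\mathbf 1\{u^\top z>r\|u\|\}\big]\le B\|u\|^3e^{-r^2/2}. \qquad\blacksquare$$

#### C.3.4 Proof of Lemma 7

Multiplying $X$ by $e^\theta$ amounts to multiplying $u+z$ by $e^{\theta/2}$. Differentiating the density of the scaled vector gives
$$\frac{d}{d\theta}\mathbb EW(e^\theta X)=\tfrac12\mathbb E\big[W(e^\theta X)\,(u^\top z+\|z\|^2-d)\big].$$
The second factor has mean zero and variance $V$, and $|W-B/2|\le B/2$. Therefore
$$\mathbb E[W(X)-W(e^\theta X)]\le\tfrac14B\theta\sqrt V\qquad(\theta\ge0). \tag{12}$$

Set $a=e^{-1}(\gamma/(4B))^4\le1/2$. Lemma 4 and Chebyshev's inequality give two bounds on $\mathbb P(X\le aL)$. Taking their geometric mean,
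$$\mathbb P(X\le aL)\le\min\Big(\sqrt{ea},\frac{4\sigma^2}{L^2}\Big)\le\frac{2(ea)^{1/4}\sigma}{L}=\frac{\gamma\sigma}{2BL}.$$

For $\xi\ge0$, let $\theta=\xi/(aL)$. If $X>aL$, then $X+\xi\le e^\theta X$. Thus, in all cases,
$$W(X)-W(X+\xi)\le B\,\mathbf 1\{X\le aL\}+W(X)-W(e^\theta X).$$
Take expectations using (12), and then average over $\xi=\lambda\tau$. This gives
$$\delta(\lambda)\le\frac{\gamma\sigma}{2L}+\frac{B\lambda\sqrt V}{4aL}. \qquad\blacksquare$$
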